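# The Price of Staying with the Winner

Claude

*Autonomous unpublished manuscript*

**Abstract**

When idle projects are costly to maintain and can be irreversibly discarded, it can be optimal to develop less promising projects first (Forand, 2010, 2015). I ask how much this reversal is worth. I compare the optimal payoff with that of an experimenter who discards optimally but always develops its most promising remaining project. In Forand's exponential model, where projects differ only in their priors and the first success ends the search, the worst-case ratio is exactly 4/3 with two projects. With more projects it never exceeds 2, and it tends to 2 as their number grows. A simple rule secures half of the optimum: spend less than half of the leading project's flow payoff on maintenance. No constant bound holds for general bandits. With $n$ discounted finite-state Markov projects, ranked by their Gittins indices and subject to a common maintenance cost, the worst-case ratio is of order $n^{2/3}$. It is of order $\sqrt n$ if rewards are nonnegative.

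## 1 Introduction

A research manager who pays to keep shelved projects alive makes two decisions: which projects to keep, and which of them to work on. Many organisations give managers discretion over the first decision but not over the second. Closing a weak project is easy to defend, while funding it ahead of a stronger one is not.

Forand (2010, 2015) shows that this restriction binds. In his two-project model, the optimal policy sometimes 'goes with the loser'. It gives the weaker project a last chance, so as to stop paying for it sooner. His results describe when this happens, but they do not bound the gain. If the gain is always small, little is lost by telling managers to stay with the winner and prune carefully. If it can be large, then no pruning can make up for the wrong order of work.

In this paper, I measure that gain. Let $V$ be the optimal payoff. Let $W$ be the best payoff of a strategy that discards as it pleases but always works on the most promising project it has kept. I call $V/W$ the *price of staying with the winner*. Its supremum over problems with $n$ projects is as follows.

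| Environment | Worst-case price |
|---|---|
| Exponential projects differing only in priors, $n=2$ | exactly $4/3$ |
| Exponential projects differing only in priors, any $n$ | between $2-\frac{3}{n+1}$ and $2$ |
| Markov projects, common maintenance cost, nonnegative rewards | of order $\sqrt n$ |
| Markov projects, common maintenance cost | of order $n^{2/3}$ |
| Markov projects, project-specific maintenance costs | exactly $n$ |

The following example shows where $4/3$ comes from. Projects $A$ and $B$ initially yield flow payoffs $3$ and $b=1+\sqrt3$. A project's flow falls at unit rate while it is used. Keeping both projects costs $1$ per unit of time, and there is no discounting.

An experimenter that goes with the loser uses $B$ until its flow falls to $1$, discards it, and then exhausts $A$. It earns
$$\int_1^b(z-1)\,dz+\int_0^3z\,dz=\frac32+\frac92=6 .$$
An experimenter that stays with the winner must use $A$ until the two flows meet, and must share its effort from then on. If it first discards a project when the higher flow is $y\ge b$, it earns at most $9/2$. If it does so at a common flow $y<b$, it earns at most
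$$\frac92-(3-b)+\int_y^b(z-2)\,dz\le\frac92 .$$
Discarding $B$ at once yields $9/2$, so the price is $4/3$. This example is a limit of Forand's model, and I show that no instance of that model is worse.

To my knowledge, this comparison has not been studied before. Without maintenance costs the price is $1$, by the index theorem of Gittins (1979). Forand shows that it can exceed $1$, and suggests general bandits as a subject for further work. The exponential framework is that of Keller et al. (2005), and Banks and Sundaram (1994) show that index policies also fail under switching costs.

Loss bounds are known for other restrictions on bandit policies. Farias and Madan (2011) bound the cost of never returning to an arm, in a model with several simultaneous pulls and decreasing returns. Scully and Doval (2024) and Chawla et al. (2025) bound the cost of committing to local decisions in costly search, while leaving the order of play free. My restriction is the opposite one: the order is fixed and the other decisions are free.

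I borrow three ideas. Lemma 1 is a continuous form of the accounting by index levels in Weber (1992). The example showing that $2$ is sharp rests on the fact that sharing effort among equal jobs nearly doubles their total completion time (Motwani et al., 1994). The reduction of a joint policy to independent single-project policies in Lemma 2 is a standard device; see Guha and Munagala (2013).

Section 2 presents the model. Section 3 treats exponential projects and Section 4 treats Markov projects. Section 5 considers nonnegative rewards and unequal maintenance costs. Proofs are in the Appendix.

## 2 Model

The model is Forand's, with $n$ risky projects. Project $i$ is good with probability $p_i\in(0,1)$, independently of the others. A good project succeeds at a Poisson rate equal to the effort it receives, which fixes the unit of time. A bad project never succeeds. The first success pays $1$ and ends the search.

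While the search lasts, the experimenter allocates one unit of effort at flow cost $c\in(0,1)$. If it maintains $N$ projects, it also pays $k(N-1)$, where $k>0$. Discarding is free and irreversible. Payoffs are discounted at rate $r>0$.

A *strategy* describes play in the absence of a success. It consists of discarding dates $\theta_i\in[0,\infty]$ and measurable effort shares $\alpha_i(t)\ge0$. The share $\alpha_i$ vanishes from $\theta_i$ on, and the shares sum to one until the quitting date $\Theta=\max_i\theta_i$. Let $N(t)=\#\{i:\theta_i>t\}$.

A strategy *stays with the winner* if, at almost every date, it gives effort only to projects with the highest belief among those maintained. Let $V$ be the supremum of payoffs over all strategies, and $W$ the supremum over those that stay with the winner. Statements about $V/W$ refer to problems with $V>0$.

### 2.1 Preliminaries: Payoffs by Levels

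Define the *level* of a project with belief $p$ by
$$z=\log\frac p{1-p}-\log\frac c{1-c}.$$
By Bayes' rule, $\dot z_i=-\alpha_i$. A positive level is therefore the trial time that remains before the project's expected flow payoff reaches zero. Write
$$p(z)=\frac{ce^z}{1-c+ce^z},\qquad \rho(z)=p(z)-c,\qquad h(z)=r+p(z),$$
$$\phi(z)=e^{rz}(1-c+ce^z),\qquad f(z)=\rho(z)\phi(z)=c(1-c)e^{rz}(e^z-1).$$
Since $\phi'/\phi=h$, the function $\phi$ is increasing and log-convex. The discounted probability of reaching date $t$ without a success is
$$D(t)=\exp\Big(-\int_0^t\sum_i\alpha_ih(z_i)\,ds\Big)=\prod_i\frac{\phi(z_i(t))}{\phi(z_i(0))}. \tag{1}$$
A strategy's payoff is its *gross payoff* less its *maintenance bill*:
$$\int_0^\Theta D\sum_i\alpha_i\rho(z_i)\,dt\;-\;k\int_0^\Theta D\,(N-1)\,dt. \tag{2}$$

For a bounded measurable $m:(0,\infty)\to[0,\infty)$ with bounded support, let
$$H_m(z)=\int_z^\infty h(s)m(s)\,ds,\qquad \Psi(m)=\int_0^\infty\rho(z)m(z)e^{-H_m(z)}\,dz .$$
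Suppose that a strategy works down through the positive levels, sharing effort equally among $m(z)$ projects at level $z$. It spends time $m(z)\,dz$ there, with $D=e^{-H_m(z)}$, so its gross payoff is $\Psi(m)$. In particular, a single project at level $a\ge 0$ yields
$$u(a)=\frac1{\phi(a)}\int_0^af(z)\,dz.$$
Set $u(a)=0$ for $a<0$. The next lemma shows that no other order of work raises the gross payoff.

**Lemma 1.**

*i. $\Psi$ is nondecreasing in $m$.*

*ii. Fix a strategy and measurable weights $\lambda_i:\mathbf R\to[0,1]$ that vanish on $(-\infty,0]$. Let $m(z)$ be the sum of $\lambda_i(z)$ over the projects whose levels pass through $z$. Then*
$$\int_0^\Theta D\sum_i\alpha_i\lambda_i(z_i)\rho(z_i)\,dt\le\Psi(m).$$
*In particular, the gross payoff is at most $\Psi(m)$ when $m(z)$ counts the projects that pass through $z$.*

## 3 Exponential Projects

### 3.1 Two Projects: Keeping the Discarding Date

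**Proposition 1.** *Let $n=2$, and let $a$ be the higher initial level. Then*
$$V\le W+\tfrac13u(a)\le\tfrac43W .$$
*For every $c$ and $r$, the supremum of $V/W$ over priors and maintenance costs is $4/3$.*

Going with the loser thus adds at most one third of the winner's stand-alone value. To see why, take any strategy, keep its first discarding date, and stay with the winner until then. Successes arrive sooner, so the maintenance bill does not rise. The drawback is that the loser is discarded with some useful trials undone. The levels of those trials lie in the lower half of the interval between the loser's intended final level and $a$. Since $f$ is convex, such an interval carries at most one third of $\int_0^af$.

### 3.2 Many Projects: A Half Rule

Label the projects so that $p_1\ge\dots\ge p_n$. The *half rule* shares effort equally among the maintained projects with the highest belief, and it maintains project $j$ as long as
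$$k(j-1)<\tfrac12\big(p_1(t)-c\big).$$
Here $p_1(t)$ is the current belief about project 1, which is always the highest. The rule keeps as many of the best projects as it can pay for with half of the current flow payoff. It quits when that flow reaches zero. It does not depend on the discount rate.

**Proposition 2.** *For every $n$ and all parameters, the half rule earns at least $V/2$, so that $V\le2W$. For every $n$, $c$ and $r$, the supremum of $V/W$ over priors and maintenance costs is at least $2-\frac3{n+1}$.*

Hence no way of discarding, however closely tailored to the parameters, guarantees a larger fraction of $V$ than the half rule for all $n$.

The argument compares the two experimenters level by level. Under any strategy, the project that is discarded $s$ places before the last is only ever used while $s$ others are waiting. The net flows available at level $z$ are therefore at most $\rho,\ \rho-k,\ \rho-2k,\dots$. When projects are plentiful, the positive terms form a triangle of area about $\rho^2/2k$. The half rule takes about $\rho/2k$ projects through that level, each at a net flow of about $\rho/2$. This is the largest rectangle inside the triangle, and it has half the area. The proof handles rounding, discounting and the chance of an early success without further loss.

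## 4 Markov Projects

An exponential project produces no news until it succeeds. I now allow interim results.

Time is discrete, with discount factor $\delta\in(0,1)$. The projects are independent finite-state Markov chains with given initial states $x_i$. In each period the experimenter first discards any projects it wishes. If $N\ge1$ remain, it tries one of them and pays $k(N-1)$. A trial of project $i$ in state $x$ yields $g_i(x)\in\mathbf R$, net of direct costs, and moves that project one step. Idle projects do not move.

Let $X_i(t)$ be the state of project $i$ after $t$ of its own trials. Its stand-alone value and its Gittins index are
$$v_i(x)=\sup_{\tau\ge0}\mathbf E_x\sum_{t<\tau}\delta^tg_i(X_i(t)),\qquad
\gamma_i(x)=\sup_{\tau\ge1}\frac{\mathbf E_x\sum_{t<\tau}\delta^tg_i(X_i(t))}{\mathbf E_x\sum_{t<\tau}\delta^t},$$
where $\tau$ ranges over stopping times.

A strategy *stays with the winner* if it always tries a maintained project with the highest index. Discarding and tie-breaking may be random and may depend on the whole history. Define $V$ and $W$ as before. Keeping a single project is one way to stay with the winner, so $W\ge\max_iv_i(x_i)$.

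**Proposition 3.** *Over all Markov problems with $n$ projects and a common maintenance cost,*
$$\frac{n^{2/3}}{60}\le\sup\frac VW\le3n^{2/3}.$$

The exponent balances two losses. For the upper bound, I split the projects into groups of about $M$ and keep only one group, which loses a factor $n/M$. Each project in the group is treated as the optimal strategy would have treated it. If that strategy would have made it one of its last $M$ projects, all the others are discarded in its favour. Such interruptions waste what has been invested in the others. Their total cost over all groups is at most $M^2W$, and the two losses are equal when $M=n^{1/3}$.

The lower bound shows that both losses can be unavoidable at once. Projects are screened at a cost. Screening occasionally reveals a star, but often leaves a project pending a further test. An unrestricted experimenter finishes all the screening and testing before it exploits the stars. One that stays with the winner must deal with each star as soon as it appears. It can exploit the star while paying for a large portfolio, or abandon the star, or write off its pending projects. Each choice destroys most of the surplus.

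## 5 Extensions

### 5.1 Nonnegative Rewards

If no trial makes a loss, then an interrupted project has no investment to write off. The price falls, but it remains unbounded.

**Proposition 4.** *Over all Markov problems with $n$ projects, a common maintenance cost and nonnegative rewards,*
$$\frac{\sqrt n}{6}\le\sup\frac VW\le20\sqrt n .$$

In the example that gives the lower bound, all uncertainty about a project is resolved by its first trial. A single round of interim news is therefore enough to rule out a constant bound.

### 5.2 Project-Specific Maintenance Costs

Suppose instead that project $i$ costs $k_i>0$ in each period in which it is maintained but idle.

**Proposition 5.** *Over all Markov problems with $n$ projects and project-specific maintenance costs, $\sup V/W=n$. The same holds if rewards are required to be nonnegative.*

In the worst case, staying with the winner then guarantees no more than keeping only the most valuable project.

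## 6 Conclusion

In Forand's model, the freedom to go with the loser raises payoffs by at most a third with two projects, and at most doubles them with any number. Both limits are sharp. When projects produce interim results, the same freedom can be worth a factor that grows polynomially with the size of the portfolio, however well that portfolio is pruned.

I have not determined the exact exponential constant for each $n\ge3$, or the leading constants in Propositions 3 and 4. The results also concern the ordinary Gittins ranking only. They do not rule out better guarantees for rankings that take maintenance costs into account.

## A Appendix

### Proof of Lemma 1

The function $\psi=\rho/h$ is increasing, with $\psi(0)=0$. Write $\rho(z)=h(z)\int_0^z\psi'(y)\,dy$ and exchange the integrals in the definition of $\Psi$. This gives
$$\Psi(m)=\int_0^\infty\psi'(y)\big(1-e^{-H_m(y)}\big)\,dy, \tag{3}$$
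which proves part *i*.

For part *ii*, let
$$\eta_y(t)=\sum_i\alpha_i(t)\lambda_i(z_i(t))h(z_i(t))\mathbf 1\{z_i(t)>y\}.$$
The integral to be bounded equals $\int_0^\infty\psi'(y)\int_0^\Theta D\eta_y\,dt\,dy$. By (1), $D(t)\le\exp(-\int_0^t\eta_y)$. Changing variables from time to levels, project by project, gives $\int_0^\Theta\eta_y\,dt=H_m(y)$. Hence $\int_0^\Theta D\eta_y\,dt\le1-e^{-H_m(y)}$, and (3) applies. □

### Proof of Proposition 1

Let the initial levels be $a\ge b$. Discarding the loser at once shows that $W\ge u(a)$. If $b\le0$, Lemma 1 gives $V\le u(a)$. Assume therefore that $b>0$.

*Step 1: gross payoffs.* For $y\in[0,b]$, let $m_y=\mathbf 1_{(0,a]}+\mathbf 1_{(y,b]}$. Then
$$\phi(a)\phi(b)\Psi(m_y)=\phi(b)\int_b^af+2\int_y^b\phi f+\phi(y)\int_0^yf .$$
The derivative of the right-hand side in $y$ is $-\phi(y)f(y)+\phi'(y)\int_0^yf$, which is at least $-\phi(b)f(y)$. Thus, for $0\le\beta\le y\le b$,
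$$\Psi(m_\beta)-\Psi(m_y)\le\frac1{\phi(a)}\int_\beta^yf. \tag{4}$$

Take any strategy. Let $\theta$ be its first discarding date, and put $\beta=\max\{0,b-\theta\}$. The project discarded first never falls below level $b-\theta$. So at most one project passes through each level in $(0,\beta)$, and at most one passes through each level above $b$. By Lemma 1, the gross payoff is at most $\Psi(m_\beta)$.

*Step 2: a strategy that stays with the winner.* Put $y=(a+\beta)/2$. If $y\ge b$, discard the loser at once and run the winner to level $0$. The gross payoff is $\Psi(m_b)$ and the bill is zero.

If $y<b$, stay with the winner until both levels equal $y$, discard one project, and run the other to level $0$. The gross payoff is $\Psi(m_y)$. The first discard occurs at date $a+b-2y=b-\beta\le\theta$.

At any earlier date $t$, the levels sum to $a+b-t$ under both strategies. The higher level is always at least $\max\{a-t,(a+b-t)/2\}$, and the new strategy attains this bound. Since $\phi$ is log-convex, (1) shows that $D(t)$ is weakly lower under the new strategy. Its bill is therefore weakly lower too.

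In both cases, (4) shows that the new strategy loses at most $\phi(a)^{-1}\int_\beta^yf$.

*Step 3: the constant.* It remains to prove that
$$\int_\beta^{(a+\beta)/2}f\le\frac13\int_0^af. \tag{5}$$
On $[0,a]$ we have $f(z)=f'(0)z+\int_0^af''(s)(z-s)^+ds$, with $f'(0)>0$ and $f''>0$. So it suffices to prove (5) for the functions $(z-s)^+$, with $s\in[0,a]$.

If $s\ge\beta$, then $y-s\le(a-s)/2$, and the inequality holds even with $1/4$ in place of $1/3$. If $s<\beta$, put $A=a-s$ and $B=\beta-s$. The inequality then reads $(A+B)^2/4-B^2\le A^2/3$, which is equivalent to $(A-3B)^2\ge0$. This proves that $V\le W+u(a)/3$.

*Step 4: sharpness.* The following limit applies to any number of projects. Fix $c$, $r$ and positive numbers $a_i$. Set $z_i(0)=\epsilon a_i$ and $k=\epsilon c(1-c)$, and measure time and levels in units of $\epsilon$.

Consider strategies that never use a project at a negative level. This is without loss for $W$, because once the highest maintained level is nonpositive, so are all later flows. For such strategies the search lasts for a time $O(\epsilon)$. Hence $D=1+O(\epsilon)$ and $\rho(\epsilon z)=\epsilon c(1-c)z+O(\epsilon^2)$, uniformly over strategies.

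Payoffs divided by $\epsilon^2c(1-c)$ therefore converge uniformly to those of a *linear model*. In that model the initial levels are $a_i$, there is no discounting, and working at level $z$ yields the flow $z-(N-1)$.

Under a strategy that stays with the winner, two maintained projects that are tied remain tied. Indeed, $(z_i-z_j)^+$ cannot increase, since $\alpha_j=0$ whenever $z_i>z_j$. The calculation in the Introduction thus covers all such strategies in the linear model with $(a_1,a_2)=(3,1+\sqrt3)$. It gives $V\ge6$ and $W=9/2$. □

### Proof of Proposition 2

For $z>0$, define
$$R=\rho(z)/k,\qquad \mu=\lceil R/2\rceil,\qquad \nu=\#\{i:z_i(0)\ge z\}.$$
Note that $\mu-1<R/2\le\mu$.

*Step 1: the half rule.* When the highest level is $z$, the rule maintains the first $\min\{n,\mu\}$ projects. It shares effort among $m=\min\{\nu,\mu\}$ of them, and its net flow is at least $k(R-\mu+1)$. Put
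$$m'=\frac{2m(R-\mu+1)}R,$$
so that $m\le m'\le2m$. The rule's payoff is at least
$$\int_0^\infty\tfrac12\rho\,m'e^{-H_m}\,dz\ \ge\ \int_0^\infty\tfrac12\rho\,m'e^{-H_{m'}}\,dz=\tfrac12\Psi(m'). \tag{6}$$

*Step 2: any other strategy.* Order the projects by their discarding dates, breaking ties arbitrarily. Let $s_i$ be the number of projects that come after $i$. The $s_i$ are distinct nonnegative integers, and $N-1\ge s_i$ whenever $i$ receives effort. By (2), the payoff is at most
$$\int_0^\Theta D\sum_i\alpha_i\big(\rho(z_i)-ks_i\big)^+dt.$$
Apply Lemma 1 with $\lambda_i=(1-s_i/R)^+$ on positive levels. At most $\nu$ projects pass through $z$, so the payoff is at most $\Psi(m^*)$, where
$$m^*=\frac1R\sum_{s=0}^{\nu-1}(R-s)^+.$$

*Step 3: comparison.* If $\nu\le\mu$, then $m^*\le\nu=m\le m'$. Suppose that $\nu>\mu$. The terms with $s\ge2\mu$ vanish. Pairing the terms $s=2j$ and $s=2j+1$ gives
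$$Rm^*\le2\sum_{j=0}^{\mu-1}(R-2j)=2\mu(R-\mu+1)=Rm'.$$
In both cases $m^*\le m'$. Hence $V\le\Psi(m')$ by Lemma 1, and (6) proves the first claim.

*Step 4: sharpness.* Use the linear model from the proof of Proposition 1, with every $a_i=n$. Work on the projects one at a time. When $s$ others remain, run the current project down to level $s$ and discard it. This earns
$$\sum_{s=0}^{n-1}\frac{(n-s)^2}2=\frac{n(n+1)(2n+1)}{12}.$$
A strategy that stays with the winner keeps all maintained projects at a common level. If it maintains $N(z)$ projects at level $z$, it earns
$$\int_0^nN(z)\big(z+1-N(z)\big)\,dz\le\int_0^n\frac{(z+1)^2}4\,dz\le\frac{(n+1)^3}{12}.$$
The ratio is at least $n(2n+1)/(n+1)^2\ge2-\frac3{n+1}$. □

### Preliminaries for Markov projects

Replace discounting by a risk of termination. After each trial, with probability $1-\delta$, the project just tried moves to a state $\dagger$ and the whole process ends. Set $v_i(\dagger)=0$. Payoffs are now expectations of undiscounted sums, and each trajectory $X_i$ ends at $\dagger$.

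I use one standard property of the index (Whittle, 1980; Weber, 1992). Suppose that a single project is charged $\lambda$ per trial. Then it is optimal to stop the first time its index is at most $\lambda$. It is also optimal to stop the first time its index is strictly below $\lambda$.

In particular, $v_i(x)=0$ if $\gamma_i(x)\le0$. Now let $\sigma$ be either of these stopping times for some $\lambda>0$, stopped at $\dagger$ at the latest. Then $\mathbf E\sum_{t<\sigma}g_i(X_i(t))\ge0$. Since $v_i(x_i)\ge\mathbf E[\sum_{t<\sigma}g_i(X_i(t))+v_i(X_i(\sigma))]$, it follows that
$$\mathbf E\,v_i(X_i(\sigma))\le v_i(x_i)\le W. \tag{7}$$

**Lemma 2.** *Fix an integer $M\ge1$. For each project there are a randomised stopping time $\tau_i$ and an indicator $\chi_i$ that is known at $\tau_i$, with the following properties.*

*i. The triples $(X_i,\tau_i,\chi_i)$ are independent. For $t<\tau_i$, the state $X_i(t)$ is not $\dagger$ and has a positive index.*

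*ii. $V\le\sum_iA_i$, where*
$$A_i=\mathbf E\Big[\sum_{t<\tau_i}\big(g_i(X_i(t))-kM\big)+\chi_iv_i(X_i(\tau_i))\Big].$$

*iii. Call $i$ decisive if $\chi_i=1$ or $X_i(\tau_i)=\dagger$, and let $q_i$ be the probability of this event. Then $\sum_iq_i\le M$.*

*Proof.* Take a deterministic optimal strategy. Run it until the process ends or a discarding decision leaves at most $M$ projects. Let $\tau_i$ be the number of trials of $i$ up to that moment. Let $\chi_i=1$ if the process has not ended and $i$ is still maintained.

Given the other trajectories, $\tau_i$ is a stopping time of $X_i$, and $\chi_i$ is known at $\tau_i$. The total number of trials of $i$ is also a stopping time. So the expected later rewards from $i$ are at most $\chi_iv_i(X_i(\tau_i))$. Every earlier trial incurs maintenance of at least $kM$. This gives *ii*. On each path at most $M$ projects are decisive, which gives *iii*.

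Now compute each pair $(\tau_i,\chi_i)$ from $X_i$ and from private, independent copies of the other trajectories. This makes the triples independent and leaves $A_i$ and $q_i$ unchanged.

Finally, if the index of $i$ is nonpositive at some $t<\tau_i$, stop at the first such $t$ and set $\chi_i=0$. The continuation given up is worth at most $v_i(X_i(t))=0$. So $A_i$ does not fall, and $q_i$ does not rise. □

For a group $S$ of projects, define the strategy $\pi_S$ as follows.

- Discard all projects outside $S$. Always try the maintained project with the highest index, breaking ties in favour of the lowest label.
- Project $i$ *retires* when it has had $\tau_i$ trials. Projects with $\tau_i=0$ retire at the outset, in order of their labels.
- If $i$ retires with $\chi_i=0$, discard it. If it retires with $\chi_i=1$, discard all the others and run $i$ alone optimally.

This strategy stays with the winner. Say that $i$ is *interrupted* if another decisive project retires before it does.

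### Proof of Proposition 3

*Step 1: the state of an interrupted project.* Consider a fictitious run of $\pi_S$ in which retirement merely removes a project, even a decisive one. It agrees with the true run until the first decisive retirement. Put
$$\ell_j=\min_{t<\tau_j}\gamma_j(X_j(t))\in(0,\infty],$$
where the empty minimum is $\infty$. In the fictitious run, projects retire in decreasing order of $\ell_j$, with ties broken by label.

For $i\ne j$, let $\sigma_{ij}$ be the first $t$ at which $X_i(t)=\dagger$ or the index of $i$ is below $\ell_j$. Here 'below' is strict if $i<j$ and weak if $i>j$. When $j$ retires, project $i$ has had exactly $\min\{\tau_i,\sigma_{ij}\}$ trials. It has had no fewer, because $j$ was once tried with index $\ell_j$. It has had no more, because until its retirement $j$ always had an index of at least $\ell_j$. If $\tau_j=0$, the claim holds with $\sigma_{ij}=0$.

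*Step 2: the upper bound.* Let $|S|\le M+1$, so that each trial costs at most $kM$ in maintenance. If $i$ is not interrupted, it contributes at least the random variable whose expectation defines $A_i$.

Condition on the triples of the projects in $S\setminus\{i\}$. If none of them is decisive, then $i$ is not interrupted. Otherwise the conditioning determines the first decisive project $j$ among them, as well as $\ell_j$. By Step 1, an interruption leaves $i$ with exactly $\sigma_{ij}$ trials, and whether it occurs is known at that stopping time. The part of $A_i$ that is lost has conditional expectation at most $v_i(X_i(\sigma_{ij}))$. By (7), the expected loss is at most $W$.

Some project in $S\setminus\{i\}$ is decisive with probability at most $\sum_{j\in S\setminus\{i\}}q_j$. The payoff of $\pi_S$ is at most $W$, so
$$W\ge\sum_{i\in S}A_i-MW\sum_{j\in S}q_j .$$
Partition the projects into $\lceil n/(M+1)\rceil$ groups of size at most $M+1$. Summing over the groups and using Lemma 2,
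$$V\le\Big(\Big\lceil\frac n{M+1}\Big\rceil+M^2\Big)W .$$
With $M=\lfloor n^{1/3}\rfloor$, the factor is at most $2n^{2/3}+1\le3n^{2/3}$.

*Step 3: an example.* The lower bound is trivial for $n<8$. Otherwise let $M=\lfloor n^{1/3}\rfloor\ge2$, $\epsilon=M^{-2}$ and $k=1$, and let $T$ be a large integer. A *dead* project pays $0$ for ever. Take $M^3$ *fresh* projects, and let any others be dead.

A trial of a fresh project pays $-T$ and turns it into one of three types.

- With probability $\epsilon$ it becomes a *star*, which pays $M$ on each of its next $T$ trials.
- With probability $\frac12-\epsilon$ it becomes *slow*, and pays $1$ on each of its next $8T$ trials.
- With probability $\frac12$ it becomes *pending*. Its next trial pays $0$. With probability $1/T$ it is then *lucky*, and pays $1/10$ on each of its next $20T^2$ trials.

A project with no further payments to make is dead.

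A star has index $M$, a fresh project has index below $M$, and a pending project has index at most $1/10$. Continuing with a fresh project only when it turns out to be slow gives a ratio of rewards to time that converges, as $\delta\to1$, to at least $T/(1+4T)\ge1/5$. So for $\delta$ close to $1$, any strategy that stays with the winner obeys two rules:

(R1) no fresh project is tried while a star is maintained;

(R2) no pending project is tried while a fresh project or a star is maintained.

For such $\delta$, every project that is not dead has a positive index. A dead project can thus be tried only when all maintained projects are dead, and quitting is then at least as good. We may therefore assume that the number of trials is bounded, independently of $\delta$. Payoffs then converge uniformly as $\delta\to1$, and it suffices to compute them without discounting. I measure them in units of $T$.

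*Step 4: in the example, staying with the winner earns at most $13$.* Assign each period's maintenance cost to that period's trial.

A trial of a slow project has a positive net payoff only if no other project is maintained. Slow projects therefore contribute at most $8$.

Let $F$ be the number of fresh trials, $P$ the number of pending projects created, and $P'$ the number of pending projects tried. Each fresh trial costs $1$, each pending trial leads to expected rewards of at most $2$, and $\mathbf EF=2\mathbf EP$. Fresh, pending and lucky trials together contribute at most $-2\mathbf E(P-P')$.

A trial of a star has a positive net payoff only if at most $M$ projects are maintained. Let $E$ be the event that such a trial occurs, and consider the first one. By (R1), only one star is maintained at that moment, and it is worth at most $M$. At most $M$ fresh projects remain, so later stars are worth at most $M\cdot\epsilon\cdot M=1$ in expectation. Stars therefore contribute at most $M\Pr(E)+1$.

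On $E$, let $U$ be the number of pending projects created before that first trial. By (R2), none of them has been tried. At most $M$ of them are still maintained, so $P-P'\ge(U-M)^+$. The total payoff is thus at most
$$9+\mathbf E\big[\big(M-2(U-M)^+\big)\mathbf 1_E\big]\le9+M\Pr(E,\ U<2M).$$
The last event requires that a star appear before the $2M$-th pending project, in the independent sequence of outcomes of fresh trials. This has probability at most $2M\epsilon/(\epsilon+\frac12)\le4M\epsilon$. The payoff is at most $9+4M^2\epsilon=13$.

*Step 5: an unrestricted strategy.* Try all fresh projects, and then all pending ones. Keep only the stars and at most one lucky project. Exhaust the stars one at a time, discarding each when it dies, and then exhaust the lucky project if there is one.

Let $T\to\infty$. The fresh trials cost $M^3$. The lucky project yields
$$2T\Big(1-\big(1-\tfrac1{2T}\big)^{M^3}\Big)\to M^3 .$$
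Maintenance during the screening and testing costs at most $2n^2/T$, which tends to zero. So does the expected cost of maintaining the lucky project while the stars are used.

The number $Z$ of stars is binomial, with $\mathbf EZ=M$ and $\mathbf EZ(Z-1)\le M^2$. The stars yield
$$\mathbf E\sum_{j=0}^{Z-1}(M-j)=M\,\mathbf EZ-\tfrac12\mathbf EZ(Z-1)\ge\frac{M^2}2 . \tag{8}$$
Letting first $\delta\to1$ and then $T\to\infty$ gives $\sup V/W\ge M^2/26$. Since $M\ge\frac23n^{1/3}$, this is at least $n^{2/3}/60$. □

### Proof of Proposition 4

*Upper bound.* Apply Lemma 2 with $M=2s$, where $s=\lfloor\sqrt n\rfloor$. Call a group $S$ admissible if it is a singleton, or if $|S|\le s+1$ and $\sum_{j\in S}q_j\le\frac12$.

In an admissible group, with probability at least $\frac12$ no project other than $i$ is decisive. This event is independent of the triple of $i$. Since rewards are nonnegative, $\pi_S$ collects from $i$ at least half of
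$$\mathbf E\Big[\sum_{t<\tau_i}g_i(X_i(t))+\chi_iv_i(X_i(\tau_i))\Big].$$
The maintenance paid during trials of $i$ is at most $ks\,\mathbf E\tau_i=\frac12kM\,\mathbf E\tau_i$. Hence $W\ge\frac12\sum_{i\in S}A_i$.

Form groups by going through the projects in order. Close the current group whenever adding the next project would make it inadmissible. At most $n/(s+1)$ groups are closed because of their size. For every other closed group, the $q_j$ of its members and of the next project sum to more than $\frac12$. Each $q_j$ appears in at most two of these sums, so there are at most $4M$ such groups. In all there are at most $n/(s+1)+8s+1\le10\sqrt n$ groups. Therefore $V\le20\sqrt n\,W$.

*Lower bound.* The claim is trivial for $n<4$. Otherwise let $M=\lfloor\sqrt n\rfloor$ and $k=1$. Take $M^2$ fresh projects, and let any others be dead. A fresh trial now pays $0$. It produces a star, defined as before, with probability $1/M$, and a dead project otherwise. Rule (R1) again holds, and we may pass to the limit $\delta\to1$ as before.

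Measure payoffs in units of $T$. A strategy that stays with the winner gains nothing from stars until at most $M$ projects remain. It then earns at most $M$ from the current star, and at most $M\cdot M^{-1}\cdot M=M$ in expectation from later ones. By (8), screening all projects first earns at least $M^2/2$ as $T\to\infty$. Hence $\sup V/W\ge M/4\ge\sqrt n/6$. □

### Proof of Proposition 5

The expected reward collected from project $i$ is at most $v_i(x_i)$, so $V\le nW$.

For the converse, take an integer $K\ge n$ and set
$$T_j=K^{2(n-j)},\qquad k_j=\frac1{KT_j},\qquad b_j=\frac1{2jT_1}.$$
Project $j$ first needs a test of $T_j$ trials, each paying $0$. With probability $1/K$ it passes, and then pays $b_j$ on each of its next $K/b_j$ trials before dying. Otherwise it dies at once. Without discounting, a completed test is worth $1$.

The index of project $j$ never exceeds $b_j$. During its test, and in the limit $\delta\to1$, that index is at least $1/(T_1+1/b_j)$, which exceeds $b_{j+1}$. So for $\delta$ close to $1$, a strategy that stays with the winner cannot try $j$ while some $i<j$ is maintained with an unfinished test. As before, we may compute payoffs without discounting.

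To complete the tests of two projects $i<j$, such a strategy must maintain $j$ throughout the test of $i$. This costs $k_jT_i\ge K\ge n$. On every path, the number of completed tests less the maintenance paid is therefore at most $1$. Hence the strategy earns at most $1$.

An unrestricted experimenter can test the projects in the order $n,n-1,\dots,1$, discarding each failure. If a project passes, it discards the rest and exhausts that project. Since $k_iT_j\le K^{-3}$ for $i<j$, this earns at least $n(1-1/K)^n-n^2K^{-3}$, which tends to $n$ as $K\to\infty$. □
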